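# Tight Matrix Mechanism Error for Fixed-Dimensional Range Queries under Every Blowfish Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy relaxes differential privacy through a policy graph, which lists the pairs of values that an adversary must not distinguish. Haney, Machanavajjhala and Ding gave matrix mechanisms for range queries on $[k]^d$ under distance-threshold policies, and left analytical lower bounds in higher dimensions open. We determine the optimal mean squared error of the Laplace and Gaussian matrix mechanisms on the workload of all range queries under *every* policy graph, up to a factor depending only on $d$. To this accuracy, the error depends only on how far each value's neighbors extend in each coordinate.

It follows that no Laplace matrix mechanism improves on the order $\log^{3(d-1)}k\,\log^3(2\theta)/\epsilon^2$ for threshold $\theta\le k$. The same lower bound holds whenever each value has just one neighbor at distance at least $\theta$. Under differential privacy, the optimal order for Laplace matrix mechanisms is $\log^{3d}k/\epsilon^2$, which to our knowledge was known only for $d=1$. For $\epsilon\le1$ and $\delta\le\epsilon/8$, the Gaussian lower bound, without its factor $\ln(2/\delta)$, extends to the worst-case error of arbitrary mechanisms.

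## 1 Introduction

A data owner who adopts Blowfish privacy [7] gives up some protection in return for accuracy. Choosing a policy graph well requires knowing how much accuracy each concession buys.

Haney, Machanavajjhala and Ding [5] studied this question for range queries on $[k]^d$. Their policy $G^\theta$ joins values at $L_1$ distance at most $\theta$. For fixed $d$, their Laplace matrix mechanisms have error $O(\log^{3(d-1)}k\,\log^3(2\theta)/\epsilon^2)$ per query, compared with $O(\log^{3d}k/\epsilon^2)$ for Privelet [15] under differential privacy. They gave a matching lower bound for $d=\theta=1$, evaluated other lower bounds numerically, and asked for analytical ones.

One could try to improve these results by finding a better strategy, or by finding a cheaper policy. We determine how much either approach can achieve.

**Overview of Results.** The *reach* of a value in a coordinate is the largest amount by which one of its neighbors differs from it in that coordinate. From the reaches we define two explicit quantities, $\Lambda_1(G)$ and $\Lambda_2(G)$. Our main result, Theorem 3.1, shows that in fixed dimension they give the optimal error of the Laplace and Gaussian matrix mechanisms on the workload of all ranges, up to constant factors. A single family of queries, reweighted by a convex program, attains both bounds for every policy. Figure 1 lists the results.

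| Policy on $[k]^d$ | Laplace matrix mechanism | Gaussian matrix mechanism |
|---|---|---|
| Any $G$ | $\Theta(\Lambda_1(G))$ | $\Theta(\Lambda_2(G))$ |
| No isolated value | $\Omega(\log^{3(d-1)}k)$ | $\Omega(\log^{2(d-1)}k)$ |
| $G^\theta$, $1\le\theta\le k$ | $\Theta(\log^{3(d-1)}k\,\log^3(2\theta))$ | $\Theta(\log^{2(d-1)}k\,\log^2(2\theta))$ |
| Differential privacy | $\Theta(\log^{3d}k)$ | $\Theta(\log^{2d}k)$ (known) |

*Figure 1: Optimal error per query for fixed $d$, in units of $1/\epsilon^2$ (Laplace) and $\ln(2/\delta)/\epsilon^2$ (Gaussian).*

Three consequences for matrix mechanisms stand out, each up to a factor depending on $d$.

- The strategies of [5] are optimal among Laplace strategies, and so is Privelet.
- The grid $G^1$ is as cheap as any policy that gives every value a neighbor. No such policy saves more than one dimension.
- Deleting all edges except a farthest one for each value and coordinate buys nothing. A perfect matching can cost as much as differential privacy.

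The lower bound $\Omega(\Lambda_2(G)/\epsilon^2)$ also holds for the worst-case error of arbitrary mechanisms when $\epsilon\le1$ and $\delta\le\epsilon/8$. We do not determine the error of arbitrary mechanisms with $\delta=0$. For these, our bounds leave the gap between $\Lambda_2$ and $\Lambda_1$.

**Organization.** Section 2 fixes notation and Section 3 states the main result. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates them on specific policies. Four technical lemmas are proved in Appendix A.

**Related Work.** The matrix mechanism is due to Li et al. [8], and its singular value lower bound to Li and Miklau [9]. Haney et al. [5] carried both to Blowfish privacy through the incidence matrix of the policy. Their subgraph approximation compares policies whose graph distances are similar. Our comparison also applies when the distances are unrelated.

For Gaussian noise the relevant matrix norms multiply under Kronecker products, which yields the order $\log^{2d}k$ under differential privacy; see Matoušek, Nikolov and Talwar [11]. Edmonds, Nikolov and Ullman [3] showed that such norms bound all mechanisms on large databases. Section 5.5 adapts their covariance argument.

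For Laplace noise, the one-dimensional case of differential privacy was settled recently. Arkhipov and Kalinin [1] proved an $\Omega(\log^3k)$ bound for prefix queries with 0/1 factorizations, Bhowmik and Hasan [2] for real factorizations, and Harrison and Leeman [6] for all mechanisms. These bounds cannot simply be multiplied across dimensions, because a strategy need not be a Kronecker product. The closest earlier proof is that of [2]. As there, we remove the largest rank-one terms of a factorization and apply Hölder's inequality at exponent $2/3$.

Grouping dyadic boxes by volume goes back to Roth [13]. Lemma 5.3 follows the pattern of Temlyakov's $L_p$ inequalities [14], and the sums defining $\Lambda_p$ resemble Luecking's Schatten class criteria [10]. The main new steps are a thinning lemma for arbitrary measures (Lemma 5.2) and the treatment of the small rank-one terms in Section 5.3.

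## 2 Background and Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $d$, and $c,C$ denote such factors. Logarithms are in base 2.

### 2.1 Query Workloads

Let $k\ge2$ and $K=k+1$. We rescale the domain $[k]^d$ to
$$\mathcal T=\{1/K,\dots,k/K\}^d\subset(0,1)^d.$$
A database is a histogram $\mathbf h\in\mathbb Z_{\ge0}^{\mathcal T}$, and a linear query is a function on $\mathcal T$. Throughout, $W$ is the matrix of all $q=(k(k+1)/2)^d$ range queries, so $q\asymp K^{2d}$. The *error per query* of a mechanism $\mathcal M$ is $\sup_{\mathbf h}\mathbb E\|\mathcal M(\mathbf h)-W\mathbf h\|_2^2/q$.

A *box* is a product $R=I_1\times\dots\times I_d$ of half-open dyadic intervals in $[0,1)$. Its *level* is the vector $r\in\mathbb Z_{\ge0}^d$ with $|I_i|=2^{-r_i}$, and $|R|$ is its volume. We write $3I$ for the open interval concentric with $I$ and three times as long, and $3R=\prod_i3I_i$.

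### 2.2 Blowfish Privacy

A policy graph $G$ has vertex set $\mathcal T\cup\{\bot\}$ and at least one edge. It need not be connected. Two databases are neighbors if one is obtained from the other by moving a record along an edge. A move from or to $\bot$ is an insertion or a deletion, and every query takes the value 0 at $\bot$.

A mechanism is $(\epsilon,\delta,G)$-Blowfish private if
$$\Pr[\mathcal M(\mathbf h)\in O]\le e^\epsilon\Pr[\mathcal M(\mathbf h')\in O]+\delta$$
for all neighbors $\mathbf h,\mathbf h'$ and all events $O$. The star centered at $\bot$ gives unbounded differential privacy, and the complete graph on $\mathcal T$ gives bounded differential privacy.

As in [5], $P_G$ has a column $\mathbf 1_x-\mathbf 1_y$ for each edge $\{x,y\}$, where $\mathbf 1_\bot=0$. We put $W_G=WP_G$.

### 2.3 Matrix Mechanism

Let $W=BA$, where the *strategy* $A$ is any real matrix with finitely many rows. Its sensitivity $\Delta_p(A)$ is the largest $\ell_p$ norm of a column of $AP_G$. The matrix mechanism adds independent Laplace ($p=1$) or Gaussian ($p=2$) noise to $A\mathbf h$, scaled to $\Delta_p(A)$, and then multiplies by $B$. Define
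$$\mathrm{cost}_p(G)=\inf_{BA=W}\ \Delta_p(A)^2\,\|B\|_F^2/q .$$
With the calibration of [5], the optimal error per query is $2\,\mathrm{cost}_1(G)/\epsilon^2$ for Laplace noise and $2\ln(2/\delta)\,\mathrm{cost}_2(G)/\epsilon^2$ for Gaussian noise.

## 3 The Reach of a Policy

**Definition 3.1 (Reach).** For $x\in\mathcal T$, the reach $\rho_j(x)$ is 1 if $x$ is adjacent to $\bot$. Otherwise it is the maximum of $|x_j-y_j|$ over the neighbors $y$ of $x$, or 0 if there are none.

**Definition 3.2 (Exposure).** A value $x\in\mathcal T\cap R$ is *$j$-exposed* in the box $R$ if
$$2|I_j|\le\rho_j(x)\qquad\text{and}\qquad 2|I_i|\le\min(x_i,1-x_i)\ \text{ for all } i.$$
Let $X_R^j$ be the set of such values, and let $X_R=\bigcup_jX_R^j$.

Thus an exposed value has a neighbor well outside the box, and the box lies away from the boundary of the domain.

**Definition 3.3.** For $p\in\{1,2\}$ let $\beta=p/(p+2)$, which is $1/3$ or $1/2$. Set
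$$S_p(G)=\max_\mu\sum_R|R|^\beta\mu(X_R)^{1-\beta},\qquad \Lambda_p(G)=S_p(G)^{1/\beta},$$
where $\mu$ ranges over probability distributions on $\mathcal T$ and $R$ over all boxes.

At most $k$ intervals of a given length meet the one-dimensional domain. By Hölder's inequality, the boxes of level $r$ therefore contribute at most
$$\prod_{i}\min(1,k2^{-r_i})^\beta. \tag{1}$$
So the sum converges uniformly in $\mu$, and the maximum is attained.

**Theorem 3.1.** For every $d\ge1$, $k\ge2$, policy graph $G$ and $p\in\{1,2\}$,
$$\mathrm{cost}_p(G)\asymp\Lambda_p(G).$$

The two directions are Theorems 4.3 and 5.1.

## 4 Upper Bounds

### 4.1 Techniques

A *bump* for a box $R$ is a function $g(z)=\prod_ig_i(z_i)$, where each $g_i:\mathbb R\to[0,1]$ is $(1/|I_i|)$-Lipschitz and vanishes outside $3I_i\cap(0,1)$. We use two families of bumps.

*Tents.* Let $n=\lceil\log K\rceil$. For an interval $I$ of level less than $n$, put $\phi_I(z)=\operatorname{dist}(z,\mathbb R\setminus I)/|I|$. An interval of level $n$ contains at most one domain point $x$. Put $\phi_I(z)=(1-|z-x|/|I|)_+$ if it contains one, and $\phi_I=0$ otherwise. For a box with all $r_i\le n$, let $\phi_R=\prod_i\phi_{I_i}$.

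*Plateaus.* If $3I\subseteq(0,1)$, put $\psi_I(z)=\min\{1,\operatorname{dist}(z,\mathbb R\setminus3I)/|I|\}$. For a box with $3R\subseteq(0,1)^d$, let $\psi_R=\prod_i\psi_{I_i}$. This function equals 1 on $R$.

Tents will form the strategy, and plateaus will be the test queries in the lower bound. We view both as column vectors indexed by $\mathcal T$, and $\preceq$ is the semidefinite order.

**Lemma 4.1.** Summing over the boxes for which each function is defined,
$$c\sum_R|R|\,\psi_R\psi_R^T\ \preceq\ K^{-2d}W^TW\ \preceq\ \sum_R|R|\,\phi_R\phi_R^T .$$

We apply this through a standard fact: if $U^TU\preceq V^TV$, then $U=TV$ for some $T$ of operator norm at most 1.

**Lemma 4.2.** Let $(g_R)$ be bumps for distinct boxes. Let $\nu$ be a measure of total mass at most 1 on the edges of $G$, and let $a\in\{p,6/5\}$. Then
$$\sum_R|R|^\beta\Big(\int|g_R(x)-g_R(y)|^a\,d\nu(\{x,y\})\Big)^{1-\beta}\lesssim S_p(G).$$

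### 4.2 Weighted Tent Strategies

**Theorem 4.3.** For every $G$ and $p\in\{1,2\}$, a strategy of at most $(4K)^d$ weighted tents shows that $\mathrm{cost}_p(G)\lesssim\Lambda_p(G)$.

*Proof.* For an edge $e=\{x,y\}$ let $b_{eR}=|\phi_R(x)-\phi_R(y)|^p$. Consider the convex program
$$\text{minimize }\sum_R|R|z_R^{-2/p}\quad\text{over } z>0,\quad\text{subject to }\sum_Rb_{eR}z_R\le1\ \text{ for every } e. \tag{2}$$
For feasible $z$, the strategy $A$ with rows $z_R^{1/p}\phi_R^T$ has $\Delta_p(A)\le1$. By Lemma 4.1, $W=BA$ with $B=K^dT\operatorname{diag}(|R|^{1/2}z_R^{-1/p})$ and $\|T\|\le1$. Hence $\|B\|_F^2/q$ is at most a constant times the objective.

Slater's condition holds, so optimal Lagrange multipliers exist. Normalize them to a distribution $\nu$ on the edges, taking any $\nu$ if they all vanish. Put $b_R=\sum_e\nu(e)b_{eR}$. By strong duality, the value of (2) is at most the objective at any $z>0$ with $\sum_Rb_Rz_R\le1$.

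Let $\sigma=\sum_R|R|^\beta b_R^{1-\beta}$. Take $z_R=(|R|/b_R)^\beta/\sigma$ when $b_R>0$, and let $z_R\to\infty$ otherwise. Since $2\beta/p=1-\beta$, the objective tends to $\sigma^{1+2/p}=\sigma^{1/\beta}$. Lemma 4.2 gives $\sigma\lesssim S_p(G)$. ∎

## 5 Error Lower Bounds under Blowfish

**Theorem 5.1.** Let $p\in\{1,2\}$. Suppose $W_G=BA'$, where every column of $A'$ has $\ell_p$ norm at most $\Delta$. Then
$$\Delta^2\|B\|_F^2/q\gtrsim\Lambda_p(G).$$

Taking $A'=AP_G$ gives the lower bound in Theorem 3.1.

### 5.1 Techniques

Under the uniform measure, two boxes of equal volume and very different shapes overlap little. The distribution attaining $S_p(G)$ need not have this property. The first lemma restores it while keeping a constant fraction of the sum.

**Lemma 5.2 (Thinning).** Let $\mu$ be a finite measure on a finite set $X\subset[0,1)^d$, let $o:X\to\mathbb Z_{\ge0}^d$, and let $\beta\in\{1/3,1/2\}$. For a box $R$ of level $r$, put
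$$Y_R=\{x\in X\cap R: r\ge o(x)\text{ coordinatewise}\},\qquad m_R=\mu(Y_R),\qquad w_R=|R|^\beta m_R^{1-\beta}.$$
Consider only the boxes with $m_R>0$. There are sets $E_R\subseteq Y_R$ such that:

(i) $\displaystyle\sum_Rw_R\,\frac{\mu(E_R)}{m_R}\ge\frac1{2\cdot d!}\sum_Rw_R$.

(ii) If $R,R'$ have equal volume and levels $r,r'$, then
$$\mu(E_R\cap E_{R'})\lesssim2^{-c\|r-r'\|_\infty^{1/3}}\max(m_R,m_{R'}).$$

From now on, norms of functions are taken with respect to $\mu$.

**Lemma 5.3 (Overlap).** In the setting of Lemma 5.2, take a finite family of boxes of equal volume, all with $m_R\le m$. For $\tau\in\{4,5,6,7\}$ and coefficients $a_R\ge0$,
$$\Big\|\sum_Ra_R\mathbf 1_{E_R}\Big\|_\tau\lesssim m^{1/\tau}\Big(\sum_Ra_R^{\tau/2}\Big)^{2/\tau}.$$

### 5.2 Test Queries

Let $\mu$ attain $S=S_p(G)$. By subadditivity of $t\mapsto t^{1-\beta}$, some coordinate $j$ satisfies
$$\sum_R|R|^\beta\mu(X_R^j)^{1-\beta}\ge S/d.$$
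Restrict $\mu$ to $X=\{x:\rho_j(x)>0\}$, without renormalizing. For $x\in X$, let $\pi(x)$ be a neighbor attaining $\rho_j(x)$, possibly $\bot$.

The conditions of Definition 3.2 are coordinatewise lower bounds on the level. So $X_R^j=Y_R$ for a suitable function $o$. Let $m_R$, $w_R$ and $E_R$ be as in Lemma 5.2.

If $m_R>0$, then $3R\subseteq(0,1)^d$, and we define
$$f_R(x)=\psi_R(x)-\psi_R(\pi(x)).$$
We have $|f_R|\le1$. Moreover $f_R=1$ on $X_R^j$, because $\pi(x)\notin3R$ there.

By Lemma 5.2(i), the boxes with $\mu(E_R)\ge m_R/(4\cdot d!)$ have total weight $\sum w_R\ge S/(4d\cdot d!)$. By Lemma 4.2, the boxes with $\int|f_R|^{6/5}d\mu>C_1m_R$ have total weight $\lesssim C_1^{-1/2}S$ for every $C_1\ge1$. Choosing a large constant $C_1$, we obtain a finite family $\mathcal F$ such that
$$\sum_{R\in\mathcal F}w_R\gtrsim S,\qquad\text{and, for }R\in\mathcal F,\qquad\mu(E_R)\gtrsim m_R,\quad\int|f_R|^{6/5}d\mu\lesssim m_R. \tag{3}$$

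For powers of two $s$ and $m$, let $\mathcal F_{s,m}$ consist of the $R\in\mathcal F$ with $|R|=s$ and $m/2<m_R\le m$. For every $R'\in\mathcal F$ and $\tau\in\{4,6\}$,
$$\Big(\sum_{R\in\mathcal F_{s,m}}\Big(\int_{E_R}|f_{R'}|\,d\mu\Big)^2\Big)^{1/2}\lesssim m^{1/\tau}m_{R'}^{1-1/\tau}. \tag{4}$$
To see this, pair the integrals with a nonnegative vector $a$ of Euclidean norm 1. Hölder's inequality and Lemma 5.3 bound the result by $Cm^{1/\tau}\|f_{R'}\|_{\tau/(\tau-1)}$. Now use (3), together with $\tau/(\tau-1)\ge6/5$ and $|f_{R'}|\le1$.

Finally we transfer the factorization to the test queries. By Lemma 4.1, the matrix with rows $|R|^{1/2}\psi_R^T$, for $R\in\mathcal F$, equals $K^{-d}TW$ with $\|T\|\lesssim1$. Let $u_\ell\in\mathbb R^{\mathcal F}$ be column $\ell$ of $K^{-d}TB$. Let $v_\ell(x)$ be entry $\ell$ of the column of $A'$ for the edge $\{x,\pi(x)\}$, with the sign corresponding to $\mathbf 1_x-\mathbf 1_{\pi(x)}$. Then
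$$|R|^{1/2}f_R=\sum_\ell u_\ell(R)\,v_\ell,\qquad\sum_\ell\|u_\ell\|_2^2\lesssim\frac{\|B\|_F^2}q,\qquad\sum_\ell\|v_\ell\|_p^p\le\Delta^p. \tag{5}$$

### 5.3 Lower Bound for Laplace Noise

*Proof of Theorem 5.1 for $p=1$.* We first divide the $L_1$ norm of a function among the mass scales $m$. Let $v^*$ be the decreasing rearrangement of $|v|$ on $(0,\infty)$, and put
$$\kappa(y)=\min(y,1/y)^{1/42},\qquad\|v\|_{(m)}=\int_0^\infty v^*(y)\,\kappa(y/m)\,dy.$$
Summing over powers of two gives $\sum_m\|v\|_{(m)}\lesssim\|v\|_1$.

**Step 1: one rank-one term.** We claim that for every $u\in\mathbb R^{\mathcal F_{s,m}}$ and every function $v$,
$$\sum_{R\in\mathcal F_{s,m}}\int_{E_R}|u(R)\,v|^{5/6}d\mu\lesssim m^{1/6}\big(\|u\|_2\|v\|_{(m)}\big)^{5/6}. \tag{6}$$
Let $H=\sum_R|u(R)|^{5/6}\mathbf 1_{E_R}$. For $\tau\in\{5,7\}$ we have $5\tau/12\ge2$, so Lemma 5.3 gives
$$H^*(y)\le y^{-1/\tau}\|H\|_\tau\lesssim(m/y)^{1/\tau}\|u\|_2^{5/6}.$$
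Use $\tau=7$ for $y\le m$ and $\tau=5$ for $y\ge m$. This yields
$$H^*(y)\lesssim(m/y)^{1/6}\kappa(y/m)\|u\|_2^{5/6}.$$
The Hardy–Littlewood rearrangement inequality [4] now bounds the left side of (6) by
$$\int_0^\infty(v^*)^{5/6}H^*\,dy\lesssim m^{1/6}\|u\|_2^{5/6}\int_0^\infty\big(yv^*(y)\big)^{5/6}\kappa(y/m)\frac{dy}y .$$
The measure $\kappa(y/m)\,dy/y$ has total mass 84, so Hölder's inequality gives (6).

**Step 2: one class.** Let $U_{\ell,m}$ be the Euclidean norm of $u_\ell$ restricted to $\bigcup_s\mathcal F_{s,m}$, and put $\lambda_{\ell,m}=U_{\ell,m}\|v_\ell\|_{(m)}$. Fix $s$ and $m$, and write $N=|\mathcal F_{s,m}|$ and $t=m\sqrt s$. We claim that
$$N\lesssim\sum_\ell\min\{1,(\lambda_{\ell,m}/t)^{5/6}\}. \tag{7}$$

Restrict all vectors to $\mathcal F_{s,m}$, and let $f=(f_R)_R$. Let $J=\{\ell:\lambda_{\ell,m}\ge t\}$, and let $Q$ be the orthogonal projection onto the span of $\{u_\ell:\ell\in J\}$. Put $u'_\ell=u_\ell-Qu_\ell$, so that $\|u_\ell'\|_2\le U_{\ell,m}$. By (5),
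$$f=Qf+s^{-1/2}\sum_{\ell\notin J}u'_\ell v_\ell .$$
Since $f_R=1$ on $E_R$, at every point of $E_R$ we have
$$1\le|(Qf)_R|+\sum_{\ell\notin J}\big|s^{-1/2}u'_\ell(R)v_\ell\big|^{5/6}.$$
Indeed, either some term of the last sum is at least 1, or taking the power $5/6$ decreased none of the terms.

Integrate over $E_R$ and sum over $R$. The left side becomes $\gtrsim mN$ by (3). By Cauchy–Schwarz and (4), the first term on the right contributes at most
$$\sum_{R,R'}|Q_{RR'}|\int_{E_R}|f_{R'}|\,d\mu\lesssim\|Q\|_F\,m\sqrt N\le m\sqrt{|J|N}.$$
By (6), the remaining terms contribute $\lesssim m\sum_{\ell\notin J}(\lambda_{\ell,m}/t)^{5/6}$. Therefore
$$N\lesssim\sqrt{|J|N}+\sum_{\ell\notin J}(\lambda_{\ell,m}/t)^{5/6},$$
which implies (7).

**Step 3: all classes.** A box in $\mathcal F_{s,m}$ has $w_R\le s^{1/3}m^{2/3}=t^{2/3}$. For fixed $m$, the values of $t$ form a geometric progression, and $\lambda_{\ell,m}$ does not depend on $s$. Since $0<2/3<5/6$,
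$$\sum_st^{2/3}\min\{1,(\lambda_{\ell,m}/t)^{5/6}\}\lesssim\lambda_{\ell,m}^{2/3}.$$
Combining (3), (7), Hölder's inequality and (5), we get
$$S\lesssim\sum_{\ell,m}\lambda_{\ell,m}^{2/3}\le\Big(\sum_{\ell,m}U_{\ell,m}^2\Big)^{1/3}\Big(\sum_{\ell,m}\|v_\ell\|_{(m)}\Big)^{2/3}\lesssim\Big(\frac{\|B\|_F^2}q\Big)^{1/3}\Delta^{2/3}.$$
Cubing completes the proof. ∎

### 5.4 Lower Bound for Gaussian Noise

Order the eigenvalues $\xi_i$ and singular values $\sigma_i$ of a matrix by decreasing modulus, padding with zeros. We use the inequalities of Schur, Weyl and Horn [12]:
$$\sum_i|\xi_i(Z)|^2\le\|Z\|_F^2,\qquad\prod_{i\le l}|\xi_i(Z)|\le\prod_{i\le l}\sigma_i(Z),\qquad\prod_{i\le l}\sigma_i(UV)\le\prod_{i\le l}\sigma_i(U)\sigma_i(V).$$
We also use Carleman's inequality [4], which states that $\sum_l(\sigma_1\cdots\sigma_l)^{1/l}\le e\sum_l\sigma_l$ for nonnegative $\sigma_l$.

*Proof of Theorem 5.1 for $p=2$.* Define $F:L_2(\mu)\to\mathbb R^{\mathcal F}$ by $(Fv)_R=|R|^{1/2}\int f_Rv\,d\mu$. By (5) and Cauchy–Schwarz,
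$$\sum_i\sigma_i(F)\le\sum_\ell\|u_\ell\|_2\|v_\ell\|_2\lesssim\Delta\|B\|_F/\sqrt q.$$
It remains to show that $S\lesssim\sum_i\sigma_i(F)$. Let $\bar\sigma_l$ be the geometric mean of the $l$ largest singular values of $F$.

For $t>0$, let $\mathcal F_t$ be the union of the classes $\mathcal F_{s,m}$ with $sm=t^2$. Suppose $N_t=|\mathcal F_t|>0$, and define a matrix indexed by $\mathcal F_t$:
$$M_{R'R}=m_{R'}^{-4/5}m_R^{-1/5}\int_{E_R}f_{R'}\,d\mu .$$
Its diagonal entries are $\gtrsim1$ by (3). By (4), the part of row $R'$ lying in the class of mass $m$ has Euclidean norm
$$\lesssim\min\{(m/m_{R'})^{1/20},(m/m_{R'})^{-1/30}\}.$$
There is at most one class for each $m$, so $\|M\|_F^2\lesssim N_t$. Also $\operatorname{tr}M\gtrsim N_t$. Schur's inequality and Cauchy–Schwarz then give $N'_t\gtrsim N_t$ eigenvalues of modulus $\gtrsim1$.

Conjugating $M$ by $\operatorname{diag}(m_R^{3/10})$ gives the matrix $DFV$. Here $V$ has columns $m_R^{-1/2}\mathbf 1_{E_R}$. The map $D$ restricts to $\mathcal F_t$ and multiplies coordinate $R$ by $(|R|m_R)^{-1/2}$. Thus $\|D\|\le\sqrt2/t$ and $\sum_i\sigma_i(V)^2\le N_t$. The inequalities of Weyl and Horn, with the AM–GM inequality, give
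$$1\lesssim t^{-1}\,\bar\sigma_{N'_t}\,(N_t/N_t')^{1/2},\qquad\text{so}\qquad t\lesssim\bar\sigma_{N'_t}.$$

Boxes in $\mathcal F_t$ have $w_R\le t$. The values $t$ are powers of $\sqrt2$, and $\bar\sigma_l$ is nonincreasing. Hence
$$S\lesssim\sum_ttN'_t=\sum_{l\ge1}\ \sum_{t:\,N'_t\ge l}t\lesssim\sum_l\bar\sigma_l\le e\sum_l\sigma_l(F).\qquad∎$$

### 5.5 Arbitrary Mechanisms

**Theorem 5.4.** Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/8$. Every $(\epsilon,\delta,G)$-Blowfish private mechanism has error $\gtrsim\Lambda_2(G)/\epsilon^2$ per query on some database with at most $17k^d/\epsilon$ records.

*Proof.* Add the privacy inequality for an event to the reverse inequality for its complement. This shows that neighboring outputs have total variation distance at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le5\epsilon/8$.

Let $b=\lfloor1/\epsilon\rfloor$, and draw $\mathbf h$ uniformly from $\{b,\dots,17b-1\}^{\mathcal T}$. Put $Z=\mathcal M(\mathbf h)-W\mathbf h$ and $\Sigma=\mathbb E ZZ^T$, which we may assume is finite.

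Let $\mathbf e$ be a column of $P_G$. The law of $\mathcal M(\mathbf h+b\mathbf e)-W\mathbf h$ is within $5/8$ of the law of $Z$, by $b$ applications of privacy. It is within $1/8$ of the law of $Z+bW\mathbf e$, because the laws of $\mathbf h$ and $\mathbf h+b\mathbf e$ are that close. So $Z$ and $Z+bW\mathbf e$ are within $3/4$ in total variation.

Take a vector $u$ with $a=b|\langle u,W\mathbf e\rangle|>0$. Applying Chebyshev's inequality to the event $|\langle u,\cdot\rangle|<a/2$ under both laws gives $1-8u^T\Sigma u/a^2\le3/4$. Hence $b^2\langle u,W\mathbf e\rangle^2\le32\,u^T\Sigma u$ for all $u$.

It follows that $W_G=\Sigma^{1/2}A'$, where the columns of $A'$ have Euclidean norm at most $\sqrt{32}/b$. Theorem 5.1 gives $\mathbb E\|Z\|_2^2/q=\operatorname{tr}\Sigma/q\gtrsim\Lambda_2(G)/\epsilon^2$. ∎

## 6 Bounds for Specific Policies

**Corollary 6.1.** If every reach in $G$ is at most the corresponding reach in $G'$, then $\mathrm{cost}_p(G)\lesssim\mathrm{cost}_p(G')$. Every policy has a subgraph with at most $dk^d$ edges whose costs have the same order.

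*Proof.* The sets $X_R$ grow with the reaches, so Theorem 3.1 gives the first claim. For the second, keep one edge attaining each positive $\rho_j(x)$. This changes no reach. ∎

In the next corollary, distances are $L_1$ distances in the original grid $[k]^d$.

**Corollary 6.2.** Let $1\le\theta\le k$ and $L=\log^{d-1}k\cdot\log(2\theta)$.

(a) Suppose every value is adjacent to $\bot$ or to a value at distance at least $\theta$. Then $\mathrm{cost}_1(G)\gtrsim L^3$ and $\mathrm{cost}_2(G)\gtrsim L^2$.

(b) Suppose $\bot$ is isolated and every edge has length at most $\theta$. Then $\mathrm{cost}_1(G)\lesssim L^3$ and $\mathrm{cost}_2(G)\lesssim L^2$. For $\theta=k$, these upper bounds hold for every $G$.

*Proof.* By Theorem 3.1, it suffices to compare $S_p(G)$ with $L$.

(a) The cube $[1/4,3/4]^d$ contains at least $(K/3)^d$ values. For some $j$, at least a $1/d$ fraction of them have $\rho_j(x)\ge\theta/(dK)$. Let $\mu$ be uniform on these values.

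Put $b=\lceil\log(8dK)\rceil$. Consider the levels with $3\le r_i\le b$ for $i\ne j$ and $b-\lfloor\log\theta\rfloor\le r_j\le b$. There are $\gtrsim L$ of them, and they all have $r_j\ge3$. At each such level, every value in the support of $\mu$ is exposed in its box. All sides are $\gtrsim1/K$, so $\mu(X_R)\lesssim|R|$. Each level therefore contributes $\gtrsim\sum_R\mu(X_R)=1$.

(b) A level contributes only if $2^{-r_j}\le\theta/(2K)$ for some $j$. Summing (1) over these levels gives $O(L)$. Summing it over all levels gives $O(\log^dk)$. ∎

For an integer $\theta$, every value has a neighbor in $G^\theta$ at distance $\min(\theta,\lfloor k/2\rfloor)\ge\max(1,\theta/3)$. The complete graph contains $G^k$. So Corollary 6.2 proves the last three rows of Figure 1, for both versions of differential privacy.

**Example 6.1.** Suppose $2\theta$ divides $k$. Pair up the values so that partners differ by exactly $\theta$ in the first coordinate and agree in the others. This perfect matching has the same costs as $G^\theta$, up to constants. For $\theta=k/2$, it has the same costs as differential privacy.

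**Example 6.2.** Long edges can be cheap when few values have them. Let $d=1$ and $K=2^n$, and let $t(a)$ be the largest power of two dividing $a\in[k]$. Join $a$ to $a\pm t(a)$, reading $0$ and $K$ as $\bot$.

The value $a/K$ is exposed in an interval $I$ containing it exactly when $2|I|\le t(a)/K$. It is then the left endpoint of $I$, so no other value is exposed there. The sum in Definition 3.3 is therefore $\asymp\sum_a(t(a)/K)^\beta\mu(a/K)^{1-\beta}$. Maximizing by Hölder's inequality gives $\Lambda_p\asymp\sum_at(a)/K=n/2$. Both costs are $\Theta(\log k)$.

## 7 Conclusions

In fixed dimension, the reaches of a policy determine the optimal matrix mechanism error on the workload of all ranges, up to constants. In particular, a better Laplace strategy cannot improve the order of the bounds in [5]. Neither can a sparser policy in which every value keeps a neighbor at distance at least $\theta$.

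Our proofs do not give the sharp dependence on $d$. They also do not determine where, between $\Lambda_2(G)/\epsilon^2$ and $\Lambda_1(G)/\epsilon^2$, the optimal error of arbitrary mechanisms with $\delta=0$ lies.

## A Omitted Proofs

**Proof of Lemma 4.1.** All three matrices are Kronecker powers, and Kronecker products preserve the order on positive semidefinite matrices. So we may take $d=1$.

For $x\le y$, the number of ranges containing both is $K^2x(1-y)$. Hence $K^{-2}W^TW$ is the Gram matrix of the mean-zero functions $\chi_x=\mathbf 1_{[0,x]}-x$ in $L_2[0,1]$.

The Haar coefficient of $\chi_x$ at $I$ is $|I|^{-1/2}\operatorname{dist}(x,\mathbb R\setminus I)$. Expand the Gram matrix by Parseval's identity. An interval of level less than $n$ contributes $|I|\phi_I\phi_I^T$. The remaining intervals each contain at most one domain point, so together they contribute a diagonal matrix with entries at most $\sum_{l\ge n}2^{-l}/4\le2^{-n}$. The sum of $|I|\phi_I\phi_I^T$ over level $n$ is $2^{-n}$ times the identity. This proves the second inequality.

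For the first, let $I^-$ and $I^+$ be the intervals of length $|I|$ immediately to the left and right of $I$. Put $\omega_I=|I|^{-1/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$. Then $\langle\chi_x,\omega_I\rangle=|I|^{1/2}\psi_I(x)$.

If $|J|\le|I|$, then $|\langle\omega_I,\omega_J\rangle|\le2(|J|/|I|)^{1/2}$. Since $\omega_J$ has mean zero, this inner product vanishes unless $3J$ contains one of the four jumps of $\omega_I$. For fixed $I$, that leaves at most 12 intervals $J$ per level. For fixed $J$, at most 5 intervals $I$ per coarser level have $3I\cap3J\ne\emptyset$.

The Gram matrix of $(\omega_I)$ thus has bounded absolute row sums, so $\sum_I\langle\chi,\omega_I\rangle^2\lesssim\|\chi\|^2$ for every $\chi\in L_2[0,1]$. Apply this to linear combinations of the $\chi_x$. ∎

**Proof of Lemma 4.2.** Fix a box $R$ and an edge $\{x,y\}$ with $g_R(x)>g_R(y)$. Then $x\ne\bot$. Write $g_R=\prod_ig_i$ and $t_i=|I_i|g_i(x_i)$. The definition of a bump gives $0<t_i\le\min(|I_i|,x_i,1-x_i)$. The Lipschitz condition gives
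$$g_R(y)\ge g_R(x)\prod_i\big(1-\min(1,\rho_i(x)/t_i)\big),$$
and this also holds when $y=\bot$. So for some $j$ with $\rho_j(x)>0$,
$$g_R(x)-g_R(y)\le d\,g_R(x)\min(1,\rho_j(x)/t_j).$$

Let $R^*$ be the box containing $x$ whose sides are the largest powers of two not exceeding $t_i/2$ for $i\ne j$, and $\min(t_j,\rho_j(x))/2$ for $i=j$. Then $x\in X_{R^*}$ and
$$g_R(x)-g_R(y)\le d\,4^d\,|R^*|/|R|.$$
Moreover, $R^*$ meets $3R$, and each side of $R^*$ is at most the corresponding side of $R$. Denote this relation by $R^*\prec R$.

For $z\in\mathcal T$, let $\mu(z)$ be half the $\nu$-mass of the edges at $z$. Then $\mu$ has total mass at most 1, and
$$\int|g_R(x)-g_R(y)|^a\,d\nu\lesssim\sum_{R^*\prec R}(|R^*|/|R|)^a\mu(X_{R^*}).$$
By subadditivity of $t\mapsto t^{1-\beta}$, the sum in the lemma is at most a constant times
$$\sum_{R^*}|R^*|^\beta\mu(X_{R^*})^{1-\beta}\sum_{R:\,R^*\prec R}(|R^*|/|R|)^{a(1-\beta)-\beta}.$$
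The last exponent is at least $1/10$, and each level has at most $3^d$ boxes $R$ with $R^*\prec R$. So the inner sum is $O(1)$, and the whole expression is $O(S_p(G))$. ∎

**Proof of Lemma 5.2.** Let $S'=\sum_Rw_R$, which is finite by the argument for (1). Give a pair $(x,R)$ with $x\in Y_R$ the weight $(|R|/m_R)^\beta\mu(x)$. These weights sum to $S'$. Call the vector $r-o(x)$ the *age* of the pair.

*Step 1: old mass is rarely concentrated.* Fix a coordinate $i$ and an integer $a\ge1$, and put $\Gamma=14da^3$. Call $x\in Y_R$ *old* if $r_i-o_i(x)\ge\Gamma$. Cut $R$ into $2^a$ equal slabs by subdividing $I_i$. Call a slab *heavy* if its old points have mass at least $64\cdot2^{-a}m_R$. Let $H_R$ be the set of old points in heavy slabs. We claim that
$$\sum_R(|R|/m_R)^\beta\mu(H_R)\le4aS'/\Gamma. \tag{8}$$

For an integer $b$ with $0\le b\le r_i$, put
$$m_{R,b}=\mu\{x\in Y_R:o_i(x)\le b\},\qquad w_{R,b}=|R|^\beta m_{R,b}^{1-\beta}.$$
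Let $D_b(R)$ be $w_{R,b}$ minus the sum of $w_{R^+,b}$ over the slabs $R^+$ of $R$. The masses $m_{R^+,b}$ sum to $m_{R,b}$, so Hölder's inequality gives $D_b(R)\ge0$. For the same reason, $\Phi_b(l)=\sum_{R:\,r_i=l}w_{R,b}$ is nonincreasing for $l\ge b$. Also $\sum_b\Phi_b(b)=S'$. Telescoping gives
$$\sum_b\sum_{R:\,r_i\ge b}D_b(R)=\sum_b\sum_{l\ge b}\big(\Phi_b(l)-\Phi_b(l+a)\big)\le aS'. \tag{9}$$

Suppose $\mu(H_R)>0$, so that $r_i\ge\Gamma$. Take any $b$ with $r_i-\Gamma\le b\le r_i$. Every old point is then counted in $m_{R,b}$. Let $\eta$ be the fraction of the volume of $R$ in heavy slabs, and let $h$ be the fraction of $m_{R,b}$ in them. Then
$$h\ge\mu(H_R)/m_{R,b}\ge\mu(H_R)/m_R\ge64\eta.$$
Apply Hölder's inequality separately to the heavy slabs and to the others. Since $1/3\le\beta\le1/2$,
$$\sum_{R^+}w_{R^+,b}\le w_{R,b}\big(\eta^\beta h^{1-\beta}+(1-h)^{1-\beta}\big)\le w_{R,b}\big(h/4+1-h/2\big).$$
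Hence
$$D_b(R)\ge hw_{R,b}/4\ge\tfrac14(|R|/m_R)^\beta\mu(H_R).$$
This holds for more than $\Gamma$ values of $b$, so (9) implies (8).

*Step 2: choosing the sets.* Discard the pair $(x,R)$ if $x\in H_R$ for some choice of $i$ and $a$. By (8), the discarded weight is at most
$$d\sum_{a\ge1}\frac{4S'}{14da^2}<\frac{S'}2.$$
Assign to each remaining pair a permutation of the coordinates that sorts its age in nonincreasing order. Keep only the pairs assigned to the permutation of largest total weight. Let $E_R$ be the set of $x$ for which $(x,R)$ is kept. This proves (i). Relabel the coordinates so that the chosen permutation is the identity.

*Step 3: overlaps.* Let $|R|=|R'|$ and $D=\|r-r'\|_\infty$. Put $a=\lfloor(D/(14d^2))^{1/3}\rfloor$. If $a=0$, then (ii) is trivial, so assume $a\ge1$.

Take $x\in E_R\cap E_{R'}$, with ages $\alpha$ and $\alpha'$. These vectors are nonnegative and nonincreasing, their sums are equal, and $\alpha-\alpha'=r-r'$. We claim that some $i$ satisfies
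$$\min\{\alpha_i,\ \alpha'_i,\ |\alpha_i-\alpha'_i|\}\ge D/d. \tag{10}$$

Suppose not. Let $i_0$ be the first index with $\min(\alpha_{i_0},\alpha'_{i_0})<D/d$. Such an index exists, because (10) fails at an index where $|\alpha_i-\alpha_i'|=D$. By symmetry, assume $\alpha_{i_0}<D/d$. For $i<i_0$ we have $|\alpha_i-\alpha'_i|<D/d$, and for $i\ge i_0$ we have $\alpha_i<D/d$. So $\alpha_i-\alpha'_i<D/d$ for every $i$. These differences sum to zero, so each has absolute value less than $D$. This contradicts the definition of $D$.

Now fix $i$, and consider all $x\in E_R\cap E_{R'}$ that satisfy (10) at $i$. By symmetry, assume $r_i<r'_i$. Since $D/d\ge14da^3\ge a$, these points are all old in $R$ for the parameters $i,a$, and they all lie in one slab. They were not discarded, so that slab is not heavy. Their total mass is therefore at most $64\cdot2^{-a}m_R$. Summing over $i$ proves (ii). ∎

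**Proof of Lemma 5.3.** For each level $r$, let $h_r=\sum a_R\mathbf 1_{E_R}$ and $\gamma_r=(\sum a_R^{\tau/2})^{2/\tau}$, where both sums run over the boxes of the family with level $r$. Boxes of one level are disjoint, so $\|h_r\|_\tau\le m^{1/\tau}\gamma_r$. For two levels at $\ell_\infty$ distance $D$, Lemma 5.2(ii) gives
$$\|h_rh_{r'}\|_{\tau/2}^{\tau/2}=\sum_{R,R'}(a_Ra_{R'})^{\tau/2}\mu(E_R\cap E_{R'})\lesssim2^{-cD^{1/3}}m\,(\gamma_r\gamma_{r'})^{\tau/2}.$$

Expand $\int(\sum_rh_r)^\tau d\mu$ as a sum over tuples of levels $(r^{(1)},\dots,r^{(\tau)})$. Suppose a tuple has diameter $D$. Apply Hölder's inequality with exponent $\tau/2$ to a pair attaining the diameter, and with exponent $\tau$ to each other factor. This gives
$$\int\prod_{i=1}^\tau h_{r^{(i)}}\,d\mu\lesssim2^{-(2c/\tau)D^{1/3}}m\prod_i\gamma_{r^{(i)}}\le2^{-(2c/\tau)D^{1/3}}m\sum_i\gamma_{r^{(i)}}^\tau .$$

At most $(2D+1)^{d\tau}$ tuples of diameter $D$ have a prescribed $i$-th entry, and $\sum_D(2D+1)^{d\tau}2^{-(2c/\tau)D^{1/3}}$ converges. Therefore
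$$\int\Big(\sum_rh_r\Big)^\tau d\mu\lesssim m\sum_r\gamma_r^\tau\le m\Big(\sum_Ra_R^{\tau/2}\Big)^2 .$$
Taking $\tau$-th roots completes the proof. ∎
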